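\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Xtop}{X^{\mathrm{top}}}
\newcommand{\Xall}{X^{\mathrm{all}}}

\begin{document}

\title{Election Manipulation with Single-Peaked Agents\\ when Votes Move between Opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A campaign on a social network can help a candidate by winning votes for her, or by moving votes from her strongest opponents to weaker ones. For single-peaked voters, Auletta, Carbone and Ferraioli stated that a greedy choice of seeds attains a fraction $\frac13(1-1/\ee)$ of the best expected gain in the margin of victory, up to an additive term $X$, the expected largest number of votes picked up by an opponent. We show that the second effect makes this statement false already with three candidates, and we prove guarantees that account for it.

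Suppose that the $n$ voters see the true positions of the $m$ candidates. If the budget is at least of order $\eps^{-7/3}m^{5/3}n^{1/3}\log n$, we obtain the ratio $1-1/\ee-\eps$ with a smaller additive term, which counts only the votes picked up by the opponent who ends up strongest. With this term, and up to $\eps$ votes, we also obtain a constant ratio for every budget when $m$ is fixed. If the additive term counts the votes picked up by all opponents, we obtain the ratio $\frac23(1-1/\ee)$, up to $\eps$ votes, for every budget, every $m$, and any noise in the voters' views that the manipulator can sample.

Unless $\mathrm{NP}=\mathrm{RP}$, the ratio $1-1/\ee$ and the exponent $1/3$ are both optimal, and no ratio independent of $m$ holds for all budgets with the term $X$.
\end{abstract}

\section{Introduction}
Voters get much of their political news from one another, so a party that recruits a few well-placed users can reach a large part of the electorate. To assess this risk we need to know how well such users, called \emph{seeds}, can be chosen in polynomial time.

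Wilder and Vorobeychik \cite{WV} formalized the question as maximizing the expected change $\Delta$ in the margin of victory of a target candidate. They proved a $\frac13(1-1/\ee)$-approximation for any number of candidates. In their model, every vote that changes goes to the target. Auletta, Carbone and Ferraioli \cite{ACF} placed voters and candidates on a line and let a message move each voter a fixed distance towards the target. A voter may then abandon one opponent for another. Their main result \cite[Theorem~1]{ACF} states that, if voters see the true positions of the candidates, their greedy seed set $\hat S$ satisfies
\begin{equation}\label{eq:acf}
\E[\Delta(\hat S)]+X(\hat S)\ \ge\ \tfrac13\left(1-\tfrac1\ee\right)\OPT .
\end{equation}
Here $X(\hat S)$ is the expected maximum, over the opponents, of the number of voters who switch to that opponent.

\paragraph{Our contribution.}
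An optimal campaign may work entirely by moving votes between opponents. The algorithm of \cite{ACF} ignores such votes, and \eqref{eq:acf} fails for it with any positive constant (Proposition~\ref{prop:counter}). We give three algorithms that compete with such campaigns. Each guarantee has the form of \eqref{eq:acf}, with $X$ replaced by one of two terms $\Xtop\le X\le\Xall$. The first counts only the voters who switch to the opponent that ends up strongest. The second counts those who switch to any opponent.

\begin{center}
\begin{tabular}{llllll}
\toprule
 & Ratio & Term & Budget & Candidates & Views\\
\midrule
Theorem~\ref{th:all} & $\frac23(1-1/\ee)$ & $\Xall$ & any & any & exact or noisy\\
Theorem~\ref{th:fixed} & $\frac12(1-1/\ee)$ & $\Xtop$ & any & $r\le1$ & exact\\
Theorem~\ref{th:fixed} & $(9r)^{-2r}$ & $\Xtop$ & any & fixed $r\ge2$ & exact\\
Theorem~\ref{th:large} & $1-1/\ee-\eps$ & $\Xtop$ & $\ge C\eps^{-7/3}m^{5/3}n^{1/3}\log n$ & any & exact\\
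\bottomrule
\end{tabular}
\end{center}

The parameter $r\le m-2$ is the number of leading opponents who can lose votes to other opponents (see Section~\ref{sec:every}). The first three rows lose a further $\eps$ votes to sampling, and the first assumes that the noise can be sampled.

Theorem~\ref{th:large} triples the constant of \eqref{eq:acf}, up to $\eps$, and also shrinks the additive term. For fixed $m$ and large $n$, it covers budgets proportional to $n$, as in the experiments of \cite{ACF}. The term $\Xtop$ is zero when the opponents who pick up votes stay out of the lead. In that case Theorems~\ref{th:fixed} and~\ref{th:large} approximate the margin itself, even if those opponents gain far more than the target does. The ratio for $r\ge2$ is very small, and its interest is that it does not depend on the network or the budget.

Theorem~\ref{th:hard} shows that restrictions of this kind are needed unless $\mathrm{NP}=\mathrm{RP}$. The ratio $1-1/\ee$ is optimal even for large budgets. If we only assume a budget of at least $n^{1/3-\gamma}$, then the ratio with $\Xtop$ is at most $(1-1/\ee)^r$, and the ratio with any fixed multiple of $X$ tends to zero as $m$ grows. Thus no efficient algorithm achieves \eqref{eq:acf} on all instances.

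\paragraph{Other Related Works.}
The approach of \cite{WV} was extended to other voting rules and diffusion models in \cite{Coro,Mehrizi}. Castiglioni et al.\ \cite{Cast} proved inapproximability, in a score-based model, when some voters cannot be won over.

Several expected influences can be approximated simultaneously within $1-1/\ee-\eps$ when they are few compared with the budget \cite{CVZ,Udwani,Tsang}, and our rounding in Section~\ref{sec:large} follows this line of work. These results control a minimum of expectations. The margin of victory is the expectation of a minimum, which can be much smaller, and most of our work goes into this difference.

Sadeh, Cohen and Kaplan \cite{SCK} bound the variance of a cascade through its number of rounds. The variance bound we use adapts an argument of Benjamini, Schramm and Wilson \cite{BSW}, which combines the decision-tree inequalities of \cite{OSSS,OS}, to the backward searches of \cite{Borgs}. The seed set to which we apply it resembles an approximately stable committee \cite{JMW}. We find it by random sampling in the style of Clarkson \cite{Clarkson}. A related elimination of influential vertices in rounds appears in \cite{AH}.

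\section{The Model}\label{sec:model}
We use the model of \cite{ACF}. There are a set $V$ of $n\ge2$ voters and $m\ge2$ candidates, one of whom is the \emph{target} $c^*$. The others are the \emph{opponents}. Everybody has a position in $[-1,1]$, and candidates have distinct positions. Each voter has a \emph{view} of the candidates' positions and votes for the candidate that appears closest, with ties broken by a fixed order. Views are \emph{exact} if they equal the true positions. Otherwise they are random and independent of the diffusion, and we assume that the manipulator can sample from their distribution.

The voters are the nodes of a directed graph with a probability $p_e$ on each edge. In the \emph{live graph} $y$, each edge $e$ is present ($y_e=1$) independently with probability $p_e$. A seed set $S$ \emph{reaches} the set $R(S)$ of nodes with a live path from $S$, including $S$ itself. This is the Independent Cascade Model \cite{KKT}. Each reached voter moves by $\delta$ towards her view of $c^*$, stopping if she gets there. The margin of victory is the number of votes of $c^*$ minus that of the strongest opponent, and $\Delta(S)$ is its change. For a budget $1\le B\le n$, let $\OPT=\max_{|S|\le B}\E[\Delta(S)]$, attained by $S^*$.

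Number the opponents $c_1,\dots,c_{m-1}$ by decreasing initial vote. Let $g_j$ be the initial deficit of $c_j$ with respect to $c_1$, so $0=g_1\le g_2\le\cdots$. Among the reached voters, let $f$ be the number who switch to $c^*$, let $\out_j$ be the number who leave $c_j$, and let $\inn_j$ be the number who switch to $c_j$. Nobody leaves $c^*$, since a move reduces the distance to $c^*$ at least as much as any other distance. Hence
\begin{equation}\label{eq:delta}
\Delta=f+\min_j\,(g_j+\out_j-\inn_j).
\end{equation}
Let $j^\circ$ be the first index attaining this minimum, so that $c_{j^\circ}$ is a strongest opponent after the campaign. We set
\[
\Xtop(S)=\E[\inn_{j^\circ}],\qquad X(S)=\E\Big[\max_j\inn_j\Big],\qquad \Xall(S)=\E\Big[\sum_j\inn_j\Big].
\]
The quantity $U=f+\min_j(g_j+\out_j)$ is monotone in $S$ and satisfies $\Delta\le U\le\Delta+\inn_{j^\circ}$. Therefore
\begin{equation}\label{eq:U}
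\OPT\le\E[U(S^*)]\qquad\text{and}\qquad \E[U(S)]\le\E[\Delta(S)]+\Xtop(S)\quad\text{for all }S.
\end{equation}

The algorithm of \cite{ACF} greedily maximizes $\E[f]$. The upper bound on the margin in its analysis omits the voters who leave one opponent for another, and the omission cannot be repaired.

\begin{proposition}\label{prop:counter}
For all integers $t\ge B\ge1$ there is an instance with three candidates and exact views in which $\OPT\ge t$, while greedy maximization of $\E[f]$ returns a set with $\Delta=B$ and $X=0$. In particular, \eqref{eq:acf} fails for $t\ge5B$.
\end{proposition}
\begin{proof}
Put $c^*$ at $-1$ and the opponents at $0$ and $1$, and let $\delta=1/4$. There are $B$ isolated voters at $-0.4$, and $2t$ isolated voters at $1$. Another $t$ voters are at $0.6$, and one of them has edges of probability one to the other $t-1$.

Only the first $B$ voters can switch to $c^*$, so the greedy algorithm selects them, and $\Delta=B$, $X=0$. Reaching the $t$ voters at $0.6$ takes one seed. It changes the opponents' votes from $(B,3t)$ to $(B+t,2t)$, so it gives $\Delta=t$.\qed
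\end{proof}

We next recall our tools. For a nonnegative monotone submodular function under a cardinality constraint, the greedy algorithm attains $1-1/\ee$ of the maximum \cite{NWF}. A monotone submodular function of $R(S)$ is monotone submodular in $S$, and so is any nondecreasing concave function of it.

Let $A_1,\dots,A_k$ be increasing events of the live graph. Harris' inequality \cite{Harris} says that $\Pr[\bigcap_iA_i]\ge\prod_i\Pr[A_i]$. The events \emph{occur disjointly} if there are pairwise disjoint sets of live edges such that the presence of the $i$-th set implies $A_i$. The BK inequality \cite{BK} says that this has probability at most $\prod_i\Pr[A_i]$. Finally, if $Z$ is a function of independent variables and $Z^{(i)}$ is a function of all but the $i$-th, then the Efron--Stein inequality gives $\Var Z\le\sum_i\E[(Z-Z^{(i)})^2]$ \cite[Theorem~3.1]{BLM}.

Our algorithms are randomized and succeed with high probability. They replace expectations by averages over one common sample. The quantities averaged are polynomially bounded, and there are at most exponentially many of them. By Hoeffding's inequality, a sample of polynomial size estimates all of them at once within any inverse-polynomial additive error.

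\section{Approximation Algorithms for Every Budget}\label{sec:every}
In this section we argue with exact expectations. Sampling costs the additive $\eps$ in the statements, with running time polynomial in $1/\eps$.

The first algorithm is still greedy, but it gives credit for votes that move to weak opponents. Give a voter the \emph{deadline} $g_j$ if she would switch to $c_j$ when reached. Give her the deadline $g_2$ if she would switch from $c_1$ to $c^*$, and $0$ in all other cases. (If $m=2$, put $g_2=n$.) Let $\rk$ be the largest number of reached voters who can be assigned distinct positive integers not exceeding their deadlines. This is the rank of $R(S)$ in a transversal matroid, so it is monotone submodular in $S$. If $n_t$ is the number of reached voters with deadline greater than $t$, K\"onig's theorem gives
\[
\rk=\min_{t\in\{0,1,2,\dots\}}(t+n_t).
\]

\begin{theorem}\label{th:all}
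For every budget, any number of candidates, and exact views or noisy views that can be sampled, greedy maximization of $\E[f+\rk]$ returns in polynomial time a set $\hat S$ of at most $B$ seeds with
\[
\E[\Delta(\hat S)]+\Xall(\hat S)\ \ge\ \tfrac23\left(1-\tfrac1\ee\right)\OPT-\eps .
\]
\end{theorem}
\begin{proof}
By the greedy guarantee, it suffices to show that for all seed sets, views and live graphs,
\[
\tfrac23\Delta\ \le\ f+\rk\ \le\ \Delta+\sum_l\inn_l .
\]

A voter counted in $n_{g_j}$ either switches to an opponent other than $c_j$, or switches from $c_1$ to $c^*$. The latter requires $g_j<g_2$, hence $j=1$. So $\rk\le g_j+n_{g_j}\le g_j+\out_j+\sum_{l\ne j}\inn_l$ for every $j$. With \eqref{eq:delta}, this is the right inequality.

For the left one, write $\Delta=f+\tau$ and choose $t$ with $\rk=t+n_t$. If $\tau\le t$, then $\tau\le\rk$. If $t<g_2$, then every voter who leaves $c_1$ has deadline greater than $t$, so again $\tau\le\out_1\le n_t\le\rk$.

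Otherwise $g_2\le t<\tau$. Each opponent with $g_j\le t$ has a net loss of at least $\tau-g_j>0$ votes. This group contains $c_1$ and $c_2$, so at least $2\tau-t$ voters leave it. Each of them is counted in $f$ or in $n_t$, which gives $2\tau\le f+\rk$. In all cases $f+\tau\le\frac32(f+\rk)$.\qed
\end{proof}

With three candidates and exact views, at most one opponent can pick up votes. Then $\Xall=X$, and Theorem~\ref{th:all} gives \eqref{eq:acf} with twice the constant, up to $\eps$.

We now turn to the smaller term $\Xtop$, and assume exact views for the rest of the paper. An opponent \emph{leaks} if one of her voters would switch to another opponent when reached. Let $c_{r+1}$ be the first opponent who does not leak. An opponent adjacent to $c^*$ on the line does not leak, so $r\le m-2$. Define
\[
Q=\min\{g_1+\out_1,\ \dots,\ g_r+\out_r,\ g_{r+1}\}.
\]
Since $\out_{r+1}\le f$, and $g_j\ge g_{r+1}$ for $j>r$, we have
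\begin{equation}\label{eq:Q}
f+Q\le U\le 2f+Q .
\end{equation}

For $r\ge2$ the function $Q$ need not be submodular, because several opponents must lose votes in the same run. We separate them according to which ones are hit by the cascade of a single seed. Let $\phi_j(z)=\min\{g_j+z,g_{r+1}\}$, and for nonempty $I\subseteq[r]$ let
\[
Z_I(S)=\begin{cases}
\phi_j(\out_j(S)) & \text{if } I=\{j\},\\[2pt]
\max_{s\in S}\ \min_{j\in I}\ \phi_j(\out_j(\{s\})) & \text{if } |I|\ge2,
\end{cases}
\]
where an empty maximum is $0$. Each $Z_I$ takes values in $\{0,\dots,n\}$, is increasing in the live graph, and is monotone submodular in $S$. For a partition $\mathcal P$ of $[r]$ and one seed set $S_I$ per block, put
\[
\Phi_{\mathcal P}\big((S_I)_{I\in\mathcal P}\big)=\sum_{t\ge1}\ \prod_{I\in\mathcal P}\Pr[Z_I(S_I)\ge t].
\]

\begin{lemma}\label{lem:partition}
Let $r\ge2$. For all partitions and seed sets,
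\[
\E\Big[Q\Big(\bigcup_IS_I\Big)\Big]\ge\Phi_{\mathcal P}\big((S_I)_I\big)
\qquad\text{and}\qquad
\E[Q(S)]\le2r\sum_{\mathcal P}\Phi_{\mathcal P}(S,\dots,S).
\]
\end{lemma}
\begin{proof}
We have $Q(\bigcup_IS_I)\ge\min_IZ_I(S_I)$, so the first claim follows from Harris' inequality.

For the second we may assume $S\ne\emptyset$. Fix a live graph and an order on $S$. Let $R_s$ be the set of nodes reached from $s$ and from no earlier seed. These sets partition $R(S)$. Every live path from $s$ to a node of $R_s$ stays inside $R_s$, since otherwise an earlier seed would reach its endpoint. The \emph{worth} of $s$ for $j$ is the number of voters of $R_s$ who leave $c_j$. The worths for $j$ add up to $\out_j=\out_j(S)$.

We assign to each $j\in[r]$ seeds of total worth at least $\out_j/(2r)$. If a single seed is worth that much for $j$, assign one such seed to $j$. Indices that receive the same seed in this way form a block. For the other indices we use a moving-knife procedure \cite{DS}. Put unassigned seeds into a bag until it is worth at least $\out_j/(2r)$ for some unserved $j$. Give the bag to $j$, make $\{j\}$ a block, and start a new bag.

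For an index $j$ that is still unserved, every seed is worth less than $\out_j/(2r)$, so every closed bag is worth less than $\out_j/r$. At most $r-1$ single seeds or bags have been given away, so the remaining seeds are worth more than $\out_j/r$. Hence every index is served.

Different blocks receive disjoint sets of seeds. Also $\phi_j(\out_j/(2r))\ge\phi_j(\out_j)/(2r)\ge Q/(2r)$. So the live edges inside the sets $R_s$ assigned to a block $I$ imply that $Z_I(S)\ge\lceil Q/(2r)\rceil$. Thus, whenever $\lceil Q/(2r)\rceil\ge t$, the events $\{Z_I(S)\ge t\}$ occur disjointly for the blocks of some partition. Apply the BK inequality, and sum over the partitions and over $t\ge1$.\qed
\end{proof}

\begin{theorem}\label{th:fixed}
Suppose that views are exact and $r$ is fixed. For every budget, a polynomial-time algorithm returns a set $\hat S$ of at most $B$ seeds with
\[
\E[\Delta(\hat S)]+\Xtop(\hat S)\ \ge\ \rho_r\,\OPT-\eps,
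\]
where $\rho_0=\rho_1=\frac12(1-1/\ee)$ and $\rho_r=(9r)^{-2r}$ for $r\ge2$.
\end{theorem}
\begin{proof}
By \eqref{eq:U} it suffices to approximate the maximum of $\E[U]$. If $r\le1$, then $f+Q$ is monotone submodular, and the greedy algorithm suffices by \eqref{eq:Q}. Let $r\ge2$. If $B<r$ we try all seed sets, so assume $b=\lfloor B/r\rfloor\ge1$.

We first build a small family of concave functions. For each integer sequence $k_0,\dots,k_{\lfloor\log_2n\rfloor}$ with $k_0=0$ and $k_{i+1}-k_i\in\{0,1\}$, put into $\mathcal H$ the function
\[
h(z)=\min\Big\{z,\ \min_i2^{k_i}\big(1+z2^{-i}\big)\Big\}.
\]
Then $|\mathcal H|\le n$. Let $\psi$ be nondecreasing and concave on $\{0,\dots,n\}$, with $\psi(0)=0$ and $\psi(1)=1$. The sequence $k_i=\lceil\log_2\psi(2^i)\rceil$ is admissible. Its function $h$ satisfies $\psi\le h$ by concavity. For $2^i\le z<2^{i+1}$ it also satisfies $h(z)\le6\psi(2^i)\le6\psi(z)$.

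For each nonempty $I\subseteq[r]$ and each $h\in\mathcal H$, the algorithm greedily maximizes $\E[h(Z_I(\cdot))]$ with $b$ seeds, obtaining $S_{I,h}$. It forms the set $\bigcup_{I\in\mathcal P}S_{I,h_I}$ for every partition $\mathcal P$ and every choice of functions $h_I$. It also computes a greedy set of $B$ seeds for $\E[f]$. Among these at most $(rn)^r+1$ feasible sets, it returns one with the largest $\E[U]$.

The set $S^*$ splits into at most $2r$ parts of size at most $b$. Subadditivity and the greedy guarantee give
\begin{equation}\label{eq:block}
\E[h(Z_I(S_{I,h}))]\ge\frac1{4r}\,\E[h(Z_I(S^*))].
\end{equation}
There are at most $r^r$ partitions. By Lemma~\ref{lem:partition}, one of them has $\Phi_{\mathcal P}(S^*,\dots,S^*)\ge\E[Q(S^*)]/(2r^{r+1})$. We replace its arguments one at a time. With the other arguments fixed, we have $\Phi_{\mathcal P}=\E[\psi(Z_I(S_I))]$, where
\[
\psi(z)=\sum_{t=1}^{z}\ \prod_{J\in\mathcal P\setminus\{I\}}\Pr[Z_J(S_J)\ge t].
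\]
This function is nondecreasing and concave, and $\psi(0)=0$. So some $h\in\mathcal H$ satisfies $\psi\le\psi(1)h\le6\psi$. By \eqref{eq:block}, replacing $S^*$ by $S_{I,h}$ keeps at least a fraction $1/(24r)$ of $\Phi_{\mathcal P}$.

After at most $r$ replacements, Lemma~\ref{lem:partition} shows that one of the unions has $\E[Q]\ge\E[Q(S^*)]/(2r(24r^2)^r)$. The last candidate set has $\E[f]\ge\E[f(S^*)]/2$. By \eqref{eq:Q},
\[
\E[U(S^*)]\le\big(4+2r(24r^2)^r\big)\,\E[U(\hat S)]\le(9r)^{2r}\,\E[U(\hat S)],
\]
as required.\qed
\end{proof}

\section{Optimal Approximation for Large Budgets}\label{sec:large}
With a large budget we can spend a few seeds on making the losses of every opponent predictable. The other seeds can then be chosen by looking only at expectations.

Fix weights $a\colon V\to\{0,1,2\}$, not all zero, and let $N(S)=\sum_{w\in R(S)}a(w)$ and $\mu(S)=\E[N(S)]$. The \emph{backward search} from $w$ starts with the list $(w)$. It repeatedly examines the first unexamined edge $(u,b)$, in a fixed order, such that $b$ is listed and $u$ is not. It appends $u$ if the edge is live. The final list $\pi_w$ consists of the nodes that reach $w$. The \emph{load} of a node $b$ is
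\[
\ell(b,S)=\sum_wa(w)\Pr\big[\,b\in\pi_w\setminus S\text{ and no node of $S$ precedes $b$ in }\pi_w\,\big].
\]
It is nonincreasing in $S$, and
\begin{equation}\label{eq:load}
\mu(S\cup\{b\})-\mu(S)\le\ell(b,S),\qquad\sum_{b\in S}\ell(b,S\setminus\{b\})=\mu(S).
\end{equation}
The identity holds because a list that meets $S$ has exactly one first node in $S$. These facts hold in each live graph, so they also hold for the sample averages $\tilde\mu$ and $\tilde\ell$.

\begin{lemma}\label{lem:var}
If $\ell(b,S)\le L$ for all $b$, then $\Var N(S)\le L^{3/2}\sqrt{n\,\mu(S)}$.
\end{lemma}
\begin{proof}
Write $N=N(S)$, and let $\chi_w$ indicate that $w\in R(S)$. Stop the search from $w$ as soon as a seed is listed. The stopped search determines $\chi_w$. Let $\nu_{w,e}$ be the probability that it examines $e$. We have
\begin{equation}\label{eq:reveal}
\sum_wa(w)\nu_{w,e}\le L\quad\text{for all }e,\qquad\qquad\sum_wa(w)\sum_ep_e\nu_{w,e}\le nL .
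\end{equation}
Indeed, an edge $(u,b)$ is examined only if $b$ is listed before any seed. Moreover, $\sum_ep_e\nu_{w,e}$ is the expected number of appended nodes. This is at most the expected number of listed non-seeds, so the second sum is at most $\sum_b\ell(b,S)$.

We first use the hybrid argument of \cite{OSSS}. Let $e_1,\dots,e_q$ be the edges that the stopped search from $w$ examines in $y$, and let $y'$ be an independent live graph. Let $y^i$ agree with $y$ on $e_{i+1},\dots,e_q$ and with $y'$ elsewhere. Then $y^0$ is distributed as $y$, $\chi_w(y^0)=\chi_w(y)$, and $y^q=y'$. Hence
\[
\Cov(\chi_w,N)=\E\big[\chi_w(y)(N(y^0)-N(y'))\big]\le\E\sum_{i\le q}\big(N(y^{i-1})-N(y^i)\big)^+ .
\]
Condition on the outcomes of the first $i-1$ examinations. They determine whether $i\le q$ and, if so, the edge $e_i=e$. Then $y^{i-1}$ is distributed as a live graph, and $y^i$ is obtained from it by resampling $e$. As $N$ is increasing, the $i$-th term has conditional mean $\Cov(N,y_e)\ge0$. So $\Cov(\chi_w,N)\le\sum_e\nu_{w,e}\Cov(N,y_e)$, and \eqref{eq:reveal} gives
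\[
\Var N\le L\sum_e\Cov(N,y_e)=L\sum_wa(w)\sum_e\Cov(\chi_w,y_e).
\]

Next we argue as in \cite{OS}. Let $M_w$ be the sum of $y_e-p_e$ over the edges examined by the stopped search from $w$. Given the outcomes of this search, the other edges keep their distribution, so $\sum_e\Cov(\chi_w,y_e)=\E[\chi_wM_w]$. The terms of $M_w$ are martingale differences, so $\E[M_w^2]\le\sum_ep_e\nu_{w,e}$. By the Cauchy--Schwarz inequality and \eqref{eq:reveal},
\[
\sum_wa(w)\E[\chi_wM_w]\le\sqrt{\mu(S)\cdot nL},
\]
which completes the proof.\qed
\end{proof}

\begin{lemma}\label{lem:stable}
Let $10\le k\le n$, and suppose that all values of $\tilde\mu$ and $\tilde\ell$ have error at most $1/k$. In polynomial time we can find a set $T$ of at most $k(2+\log_2n)$ nodes with $\tilde\mu(T)\ge1$ and $\tilde\ell(b,T)\le8\tilde\mu(T)/k$ for all $b$. Every $S\supseteq T$ then satisfies
\[
\Var N(S)\le\mu(S)^2\sqrt{1000\,n/k^3}.
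\]
\end{lemma}
\begin{proof}
Let $\Lambda=\max_{|S|\le k}\tilde\mu(S)$. Start from a greedy set $T=T_0$ of $k$ nodes, so that $\tilde\mu(T_0)\ge\max\{1,\Lambda/2\}$. Call $b$ \emph{heavy} if $\tilde\ell(b,T)>8\tilde\mu(T_0)/k$, and let $H$ be the set of heavy nodes. Adding nodes to $T$ can only shrink $H$. If $|H|\le k$, add $H$ to $T$ and stop.

Otherwise draw a uniformly random sequence $b_1,\dots,b_k$ of distinct nodes of $H$, and add the first $k-1$ to $T$. By symmetry and \eqref{eq:load}, the mean of $\tilde\ell(b_k,\{b_1,\dots,b_{k-1}\})$ is at most $\Lambda/k$. The threshold for being heavy is at least $4\Lambda/k$, so $b_k$ stays heavy with probability at most $1/4$. As $b_k$ is uniform in the rest of $H$, the expected number of nodes that stay heavy is at most $|H|/4$. So the draw halves $|H|$ with probability at least $1/2$. If it does not, we undo it and draw again. At most $\log_2n$ halvings are needed.

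For $S\supseteq T$ we get $\ell(b,S)\le9\tilde\mu(T)/k$ and $\mu(S)\ge0.9\,\tilde\mu(T)$. Lemma~\ref{lem:var} applies with $L=10\mu(S)/k$.\qed
\end{proof}

\begin{theorem}\label{th:large}
There is an absolute constant $C$ such that the following holds for $0<\eps<1$. If views are exact and $B\ge C\eps^{-7/3}m^{5/3}n^{1/3}\log n$, then a polynomial-time algorithm returns a set $\hat S$ of at most $B$ seeds with
\[
\E[\Delta(\hat S)]+X(\hat S)\ \ge\ \E[\Delta(\hat S)]+\Xtop(\hat S)\ \ge\ \left(1-\tfrac1\ee-\eps\right)\OPT .
\]
\end{theorem}
\begin{proof}
We prove the ratio $(1-\eps)^5(1-1/\ee)$ for $\E[U]$. The theorem follows from \eqref{eq:U} after rescaling $\eps$.

Let $N_j=f+\out_j$. It counts the reached voters with weights $a_j\in\{0,1,2\}$, and we write $\mu_j,\tilde\mu_j,\tilde\ell_j$ for the corresponding quantities. Then $U=\Psi(N_1,\dots,N_{m-1})$, where $\Psi(z)=\min_j(g_j+z_j)$. The function $\Psi$ is monotone and concave, and $\Psi(\lambda z)\ge\lambda\Psi(z)$ for $0\le\lambda\le1$. A coordinate with $a_j\equiv0$ is always zero, and we skip it in the constructions and estimates below.

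\smallskip\noindent\emph{Reducing the variance.}
Let $k=\lceil10(m^2n/\eps^4)^{1/3}\rceil$ and $K=mk(2+\log_2n)$. We choose $C$ so that $K\le\eps B$. In particular $k\le n$, so $k^3\ge1000m^2k/\eps^4$ and $k\ge31m/\eps^2$. Sample with error at most $1/k$, and apply Lemma~\ref{lem:stable} to each $a_j$. Let $T$ be the union of the resulting sets, so $|T|\le K$. For all $S\supseteq T$ and all $j$,
\begin{equation}\label{eq:stable}
\Var N_j(S)\le\frac{\eps^2}{m}\mu_j(S)^2,\qquad
\mu_j(S)\ge(1-\eps)\tilde\mu_j(S),\qquad
\tilde\mu_j(S)\ge(1-\eps)\mu_j(S),
\end{equation}
where the last two bounds use $\tilde\mu_j(S)\ge1$.

\smallskip\noindent\emph{The relaxation.}
For $x\in\mathbb R_{\ge0}^V$, let $z_j(x)$ be the sample average of
\[
\sum_wa_j(w)\min\Big\{1,\ |\pi_w\cap T|+\sum_{v\in\pi_w}x_v\Big\}.
\]
Maximizing $\Psi(z(x))$ subject to $\sum_vx_v=B$ is a linear program. Let $x$ be optimal and $z=z(x)$. Comparing with a feasible vector that is at least $1$ on $S^*$, and using \eqref{eq:stable} and Jensen's inequality, we get
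\begin{equation}\label{eq:lp}
\Psi(z)\ge\Psi(\tilde\mu(S^*\cup T))\ge(1-\eps)\Psi(\mu(S^*\cup T))\ge(1-\eps)\E[U(S^*)].
\end{equation}

\smallskip\noindent\emph{Rounding.}
Draw $q=B-|T|$ nodes independently from the distribution $x/B$, and add them to $T$ to form $\hat S$. Put $\alpha=1-(1-1/B)^q$. Since $q\ge(1-\eps)B$, we have $\alpha\ge(1-\eps)(1-1/\ee)$. A list of total $x$-value $s$ is hit with probability $1-(1-s/B)^q\ge\alpha\min\{1,s\}$. Hence $Z_j=\tilde\mu_j(\hat S)$ has mean at least $\alpha z_j$.

Let $Z_j^{(i)}$ be the value without the $i$-th draw. By \eqref{eq:load} and Lemma~\ref{lem:stable},
\[
0\le Z_j-Z_j^{(i)}\le8\tilde\mu_j(T)/k\le8\,\E[Z_j]/k .
\]
Also $\sum_i(Z_j-Z_j^{(i)})\le Z_j$, since each list contributes to at most one difference. The Efron--Stein inequality gives $\Var Z_j\le8\,\E[Z_j]^2/k$. By Chebyshev's inequality, with probability at least $1-8m/(k\eps^2)>1/2$ we have $Z_j\ge(1-\eps)\alpha z_j$ for all $j$. We repeat the draws until this holds. Then $\mu_j(\hat S)\ge(1-\eps)^2\alpha z_j$ for all $j$.

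\smallskip\noindent\emph{The expected minimum.}
Fix this $\hat S$, and let $\xi=\max_j(1-N_j(\hat S)/\mu_j(\hat S))^+\in[0,1]$. By \eqref{eq:stable}, $\E[\xi^2]\le\eps^2$, so $\E[\xi]\le\eps$. In every live graph $U(\hat S)\ge(1-\xi)\Psi(\mu(\hat S))$. Together with \eqref{eq:lp},
\[
\E[U(\hat S)]\ge(1-\eps)^3\alpha\,\Psi(z)\ge(1-\eps)^5\left(1-\tfrac1\ee\right)\E[U(S^*)],
\]
as claimed.\qed
\end{proof}

\section{Hardness Results}\label{sec:hard}
We reduce from maximum coverage with a large budget.

\begin{lemma}\label{lem:cover}
Fix $0<\eta,\gamma<1/3$. Consider set systems with $D$ elements, with $s$ sets and elements in total, and with a budget $B$ such that $s^{1-\gamma}\le B\le\eta D$. It is NP-hard to distinguish those in which some $B$ sets cover all elements from those in which any $B$ sets cover at most $(1-1/\ee+\eta)D$ elements.
\end{lemma}
\begin{proof}
We use the following extension of Feige's theorem \cite{Feige}, proved in \cite[Proposition~3.2]{EFS}. For every $M>1$, it is NP-hard to distinguish whether $k$ sets cover everything, or any $\beta k$ sets with $\beta\le M$ cover at most a fraction $1-\ee^{-\beta}+\eta$. If $\ee^{-M}\le\eta$, the latter bound holds for all $\beta\ge0$.

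Replace each element by $\lceil1/\eta\rceil k$ copies, and let $s_0$ be the resulting number of sets and elements. Take $q=s_0^{\lceil1/\gamma\rceil}$ disjoint copies of the system, and let $B=qk$. Then $s^{1-\gamma}\le B\le\eta D$. A full cover is preserved. The bound in the other case follows from the concavity of $1-\ee^{-\beta}$.\qed
\end{proof}

We also need a network in which a large cascade is hard to start. We use the following theorem of Bollob\'as and {\L}uczak; see \cite[Theorem~2]{NP}. If $\theta\to0$ and $\theta^3W\to\infty$, then with probability $1-o(1)$ the random graph $G(W,(1+\theta)/W)$ has one component of size $(2+o(1))\theta W$, and all its other components have size $o(W^{2/3})$.

\begin{lemma}\label{lem:gadget}
Fix $0<\eta<1/3$, $t,\beta>0$ and an integer $\kappa\ge1$. Let $W\to\infty$ and $\theta\to0$ with $\theta^3W\ge W^\beta$. Take the complete directed graph on $W$ nodes, with all probabilities equal to $p=(1+\theta)/W$, and split its nodes into $\kappa$ equal classes. Let $N$ be the number of nodes reached from a set of $d\le t/\theta$ sources. Uniformly in this set:
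\begin{enumerate}
\item[(a)] With probability $1-o(1/W)$, either $N<W^{2/3}$ or $|N-2\theta W|\le\eta\theta W$, and in both cases each class has at most $3\theta W/\kappa$ reached nodes.
\item[(b)] $\Pr[N<W^{2/3}]=\ee^{-2\theta d}+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use a standard representation from the theory of epidemics \cite{ST}. Process the reached nodes one at a time. At each step, every unreached node is reached independently with probability $p$. So we may give each non-source an independent geometric clock with parameter $p$, and each source the clock $0$. Let $J_z$ be the number of clocks that are at most $z$. Then $N$ is the least $z$ with $J_z\le z$, and the reached nodes are those with clock at most $N$.

For $W^{2/3}\le z\le3\theta W$, the mean of $J_z$ exceeds
\[
W\big(1-(1-p)^z\big)=z\Big(1+\theta-\frac z{2W}+o(\theta)\Big)
\]
by an amount between $0$ and $d=o(\theta^2W)$. So $\E[J_z]\ge(1+\eta\theta/3)z$ for $W^{2/3}\le z\le(2-\eta)\theta W$, and $\E[J_z]\le(1-\eta\theta/3)z$ for $z=z^*:=\lfloor(2+\eta)\theta W\rfloor$. By Chernoff's bound, each of the events $J_z\le z$ in the first range, and the event $J_{z^*}>z^*$, has probability $\exp(-\Omega(\theta^2W^{2/3}))=\exp(-W^{\Omega(1)})$. The number of clocks at most $z^*$ in one class has mean $(2+\eta+o(1))\theta W/\kappa$, and another Chernoff bound completes (a).

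The same process describes the union of the components of the sources in $G(W,p)$. By the quoted theorem and symmetry, the sources miss the largest component with probability $\ee^{-2\theta d}+o(1)$. If they meet it, then $N\ge W^{2/3}$. If they miss it, add the sources one at a time. The union grows by $o(W^{2/3})$ at each step. By (a) applied to each prefix, with probability $1-o(1)$ its size never lies in $[W^{2/3},\theta W]$. As $W^{2/3}=o(\theta W)$, it stays below $W^{2/3}$.\qed
\end{proof}

\begin{theorem}\label{th:hard}
Fix $\eps>0$, $0<\gamma<1/3$ and $\lambda\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm that uses at most $B$ seeds achieves any of the following guarantees, even with exact views and a further loss of one vote:
\begin{enumerate}
\item[(i)] $\E[\Delta]+X\ge(1-1/\ee+\eps)\OPT$ on all instances with $m=2$ and $B\ge n^{1-\gamma}$;
\item[(ii)] $\E[\Delta]+\Xtop\ge((1-1/\ee)^r+\eps)\OPT$ on all instances with a given $r\ge1$, $m=2r+1$ and $B\ge n^{1/3-\gamma}$;
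\item[(iii)] $\E[\Delta]+\lambda X\ge\eps\,\OPT$ on all instances with $m=m_0$ and $B\ge n^{1/3-\gamma}$, where $m_0$ depends only on $\eps$ and $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a large instance from Lemma~\ref{lem:cover}, with $\eta$ to be chosen. Create a voter for each set and each element, with an edge of probability one from each set to each of its elements. Call a set of at most $B$ seeds \emph{weak} if it reaches at most $(1-1/\ee+2\eta)D$ elements. This can be checked in polynomial time. In a negative instance all feasible seed sets are weak, because $B\le\eta D$. So it suffices to show that, in a positive instance, no weak set meets the guarantee.

For (i), put $c^*$ and the sets at $-1$, put the opponent and the elements at $1$, and let $\delta=2$. Then $X=0$, and $\Delta$ is twice the number of reached elements. Take $\eta<\eps/3$.

For (ii) and (iii), fix integers $r,\kappa\ge1$ and a rational $t>0$. Let $\theta=t/(2D)$ and $W=\kappa D^3\lceil D^\gamma\rceil$. Add $r$ disjoint copies of the graph of Lemma~\ref{lem:gadget}, whose hypotheses hold with $\beta=\gamma/4$. Give each element an edge of probability one into each copy, with distinct endpoints for distinct elements. Now $n=O(s^{3+\gamma})$ and $B\ge s^{1-\gamma}$, so $B\ge n^{1/3-\gamma}$ for large instances.

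We give positions in units of $1/(6\kappa(r+1))$, and set $\delta=3\kappa$. The target, the sets and the elements are at $0$. For $j\in[r]$ and $i\in[\kappa]$, there is a \emph{minor} opponent at $6\kappa j+i$. The $j$-th \emph{major} opponent is at $6\kappa j+3\kappa$. The voters of class $i$ in copy $j$ are at $6\kappa j+3\kappa+i$. They vote for the $j$-th major opponent, and when reached they move onto the minor opponent at $6\kappa j+i$. Thus $m=1+r(\kappa+1)$. The $r$ major opponents are tied at $W$ votes and they leak. The minor ones have no votes and do not leak. Nobody switches to $c^*$.

Let $N_j$ be the number of reached nodes in copy $j$. For a fixed seed set the sources of each copy are fixed, so the $N_j$ are independent. Except with probability $o(1/W)$, Lemma~\ref{lem:gadget}(a) holds in every copy. Then a major opponent stays in the lead, $\inn_{j^\circ}=0$, and $\Delta=\min_jN_j$.

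Put $P(x)=(1-\ee^{-tx})^r$. A full cover gives $D$ sources in each copy, so
\[
\OPT\ge(2-\eta)\theta W\big(P(1)-o(1)\big).
\]
A weak set gives at most $\sigma D$ sources in each copy, where $\sigma=1-1/\ee+3\eta$. So it has
\[
\E[\Delta]\le(2+\eta)\theta W\big(P(\sigma)+o(1)\big),\qquad\Xtop=o(1),\qquad X\le3\theta W/\kappa+o(1).
\]
Since $\theta W\to\infty$, one further vote makes no difference.

For (ii), take $\kappa=1$. As $t\to0$ we have $P(\sigma)/P(1)\to\sigma^r$, so small enough $\eta$ and $t$ give the claim.

For (iii), take $\eta=1/100$, so that $\sigma<2/3$, and $t=\lceil\ln(2r)\rceil$. Then $P(1)\ge1/2$ and $P(\sigma)\le\exp(-r(2\ee r)^{-2/3})$. Hence, for a weak set,
\[
\frac{\E[\Delta]+\lambda X}{\OPT}\le4\exp\big(-r(2\ee r)^{-2/3}\big)+\frac{4\lambda}\kappa+o(1).
\]
This is below $\eps$ for large enough constants $r$ and $\kappa$.\qed
\end{proof}

\section{Conclusion}
We studied manipulation of single-peaked voters against an optimum that may move votes between opponents. With exact views and a fixed number of candidates, the ratio $1-1/\ee-\eps$ is attainable, up to the votes picked up by the final strongest opponent, once the budget exceeds a suitable multiple of $n^{1/3}\log n$. Neither this ratio nor the exponent $1/3$ can be improved unless $\mathrm{NP}=\mathrm{RP}$.

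For small budgets our bounds do not match. With the term $\Xtop$ and $r\ge2$, the best ratio lies between $(9r)^{-2r}$ and $(1-1/\ee)^r$. We do not claim that the constant of Theorem~\ref{th:all} or the dependence on $m$ in Theorem~\ref{th:large} is optimal, and we have proved Theorems~\ref{th:fixed} and~\ref{th:large} only for exact views.

\end{document}
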